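# The Price of Symmetry Is an Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of limited rank can gain by violating a symmetry of its task. Chlon and Chlon computed this gain, the price of symmetry, for squared error under an isotropic Gaussian design, where the best model is a truncated eigendecomposition. We treat general invariant losses, for which truncation fails. When the loss has constant curvature in the symmetry-breaking directions, and is otherwise arbitrary, the price is exactly the integrality gap of a block-selection problem. When that curvature varies, the same formula gives the best possible upper and lower bounds, and the exact value is NP-hard to compute. We find precisely how much anisotropy a symmetric optimum tolerates. We also show that restoring symmetry at no cost in loss multiplies the rank by at most the condition number, plus one block, and that this factor is sharp. Finally, for softmax heads with arbitrary query and key features, we prove that sufficiently flat attention makes the global optimum exactly symmetric at the predicted head dimensions, uniformly in the number of keys.

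## 1 Introduction

A symmetry splits the directions available to a bilinear model into blocks. An invariant model pays for a block's full dimension as soon as it touches the block, whereas an unrestricted model can use part of it. Under a rank budget $k$, the unrestricted model may therefore win.

Chlon and Chlon [1, Theorem 3.1] measured this advantage. For an isotropic Gaussian design with noise variance $\sigma^2$ it equals $(U_k-I_k)/(2\sigma^2)$. Here $U_k$ is the energy of the $k$ strongest directions of the target, and $I_k$ is the largest energy of whole blocks that fit in the budget.

Isotropy is much more than symmetry of the task, because it makes the design blind to every rotation, inside the group or not. For designs with only the task's symmetry, [1, Proposition A.4] gives a perturbation bound. Its error grows with all the signal that the model discards, and so it cannot show that a symmetric optimum survives. For softmax attention, [1] gives a quadratic approximation and experiments.

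Our starting point is that $I_k$ is the value of a knapsack problem and $U_k$ is the value of its fractional relaxation. This reading remains valid when the eigendecomposition no longer solves the problem.

**Contributions.**

- **An exact price** (Section 3). For every invariant loss with constant curvature in the symmetry-breaking directions, the price equals an explicit integrality gap. Theorem 3.1 of [1] is the linear case. For varying curvature we obtain tight two-sided bounds.
- **Softmax heads** (Section 4). The head dimensions predicted in [1] have a unique, exactly symmetric global optimum on a whole interval of temperatures.
- **A sharp threshold** (Section 5). An explicit inequality is necessary and sufficient for the price to vanish under all invariant losses of a given conditioning.
- **A sharp repair** (Section 5). Any model can be made symmetric with no increase in loss, and we determine the worst-case rank that this requires.

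## 2 The idea: fractional blocks

Averaging a coefficient $M$ over the group gives an invariant coefficient $\Pi M$. We call the remainder $M^\perp=M-\Pi M$ its *transverse* part. An invariant loss has no first-order dependence on the transverse part, so it charges for that part only through curvature.

**What breaking buys.** The average can have much higher rank than the model. Let the group flip the signs of two coordinates. The projection onto $(1,1)/\sqrt2$ has rank one, but its average is $I/2$. It holds half of each block, and it pays for this with its off-diagonal entries.

**Occupancies.** In general a model holds a fraction $z_a\in[0,1]$ of block $a$. An invariant model has $z_a\in\{0,1\}$. We show that reaching average strength $c_a$ with occupancy $z_a$ costs transverse energy $c_a^2(1/z_a-1)$ per direction, and that the best fractional allocation is realised by an actual rank-$k$ model.

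## 3 The exact price for an invariant loss

### 3.1 Construction

Let a compact group $G$ act orthogonally on $V=\mathbb R^d$, and on $\mathrm{Sym}(V)$ by conjugation. Matrix norms and inner products are Frobenius. For $1\le k\le d$ put
$$\mathcal F_k=\{M\succeq0:\ \operatorname{rank}M\le k\},$$
and let $\mathcal F_k^G$ be its invariant members.

**Blocks.** Assume $V=\bigoplus_{a=1}^nV_a$ with the $V_a$ irreducible and pairwise inequivalent. They need not be absolutely irreducible. Write $d_a=\dim V_a$, and let $P_a$ project onto $V_a$. An invariant element of $\mathrm{Sym}(V)$ preserves each block and has invariant eigenspaces, so it equals $C(c)=\sum_ac_aP_a$ for some $c\in\mathbb R^n$. The group average $\Pi$ is the orthogonal projection onto these matrices, and $\Pi M=C(c)$ with $c_a=\operatorname{tr}(P_aM)/d_a$.

**Loss.** Let $f:\mathrm{Sym}(V)\to\mathbb R$ be invariant and bounded below. It need not be convex. Suppose that for some $0\le\nu_-\le\nu_+$,
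$$\frac{\nu_-}{2}\|M^\perp\|^2\ \le\ f(M)-f(\Pi M)\ \le\ \frac{\nu_+}{2}\|M^\perp\|^2 .\tag{1}$$

If $f$ is twice continuously differentiable, (1) holds whenever its second derivatives along unit transverse directions lie in $[\nu_-,\nu_+]$. Indeed, $\nabla f(\Pi M)$ is invariant and hence orthogonal to $M^\perp$, so Taylor's formula applies.

For example, take $f(M)=\mathbb E(Y-\langle M,X\rangle)^2/(2\sigma^2)$ under any invariant law of $(X,Y)$ with finite second moments. Then $\nu_\pm$ can be taken to be the extreme values of $\mathbb E\langle D,X\rangle^2/\sigma^2$ over unit transverse $D$. Neither Gaussian data nor a correctly specified model is required.

**The selection problem.** For occupancies $z\in[0,1]^n$ define
$$W_\nu(z)=\inf_{c\ge0}\Big\{f(C(c))+\frac\nu2\sum_ad_ac_a^2\Big(\frac1{z_a}-1\Big)\Big\}.$$
Throughout, $z_a=0$ requires $c_a=0$, and the corresponding term is zero. With $K_k=\{z\in[0,1]^n:\sum_ad_az_a\le k\}$, the integrality gap is
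$$\Delta_k(\nu)=\min_{z\in K_k\cap\{0,1\}^n}W_\nu(z)\ -\ \inf_{z\in K_k}W_\nu(z).$$
It involves only the values of $f$ on invariant models.

### 3.2 The theorem

As in [1], the price of symmetry is $\delta_k(f)=\inf_{\mathcal F_k^G}f-\inf_{\mathcal F_k}f$.

**Theorem 3.1 (The price is an integrality gap).** *Under (1),*
$$\Delta_k(\nu_+)\le\delta_k(f)\le\Delta_k(\nu_-).$$
*In particular, if $\nu_-=\nu_+=\nu$, then*
$$\boxed{\ \delta_k(f)=\Delta_k(\nu).\ }$$
*Each bound is attained by a loss that satisfies (1) and agrees with $f$ on all invariant matrices.*

The proof rests on finding the cheapest rank-$k$ model with a given average. We use Horn's theorem [2] in the following form: every vector in $[0,1]^d$ with integer sum $k$ is the diagonal of a real orthogonal projection of rank $k$.

**Lemma 3.2 (Cheapest realisation of an average).** *For every $c\ge0$,*
$$\min\{\|M\|^2:\ M\in\mathcal F_k,\ \Pi M=C(c)\}=\min_{z\in K_k}\sum_a\frac{d_ac_a^2}{z_a}.$$

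*Proof.* Let $M$ be feasible, let $P$ project onto its range, and set $z_a=\operatorname{tr}(PP_a)/d_a$. Then $z\in K_k$. By Cauchy–Schwarz,
$$d_ac_a=\langle PP_a,MP_a\rangle\le\sqrt{d_az_a}\,\|MP_a\|.$$
Hence
$$\|M\|^2=\sum_a\|MP_a\|^2\ge\sum_a\frac{d_ac_a^2}{z_a}.\tag{2}$$

For the reverse inequality, take $M=C(c)$ if this matrix has rank at most $k$. Otherwise choose $\tau>0$ so that $z_a=\min(1,c_a/\tau)$ satisfies $\sum_ad_az_a=k$. Each $z_a$ minimises $c_a^2/z+\tau^2z$ on $[0,1]$, and the budget is exhausted. So this $z$ attains the minimum on the right of the lemma.

Fix an orthonormal basis adapted to the blocks. Horn's theorem gives a rank-$k$ projection $P$ whose diagonal entries on $V_a$ all equal $z_a$. A basis vector with diagonal entry one lies in the range of $P$, so that range contains every block with $c_a\ge\tau$. Therefore
$$M=\tau P+\sum_a(c_a-\tau)_+P_a$$
belongs to $\mathcal F_k$, and $\Pi M=C(c)$. Its nonzero eigenvalues are $c_a$ on the blocks with $c_a\ge\tau$, and $\tau$ on the rest of its range. Thus
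$$\|M\|^2=\sum_{c_a\ge\tau}d_ac_a^2+\tau^2\sum_{c_a<\tau}d_az_a=\sum_a\frac{d_ac_a^2}{z_a}.\qquad\square$$

*Proof of Theorem 3.1.* For $z\in\{0,1\}^n$ the penalty in $W_\nu$ vanishes, and $W_\nu(z)$ is the least loss of an invariant model supported on the selected blocks. So the first term of $\Delta_k(\nu)$ is $\inf_{\mathcal F_k^G}f$.

Put $f_\nu(M)=f(\Pi M)+\frac\nu2\|M^\perp\|^2$. When $\Pi M=C(c)$, we have $\|M^\perp\|^2=\|M\|^2-\sum_ad_ac_a^2$. Minimising first over $M$ with a fixed average, by Lemma 3.2, and then over the average gives
$$\inf_{\mathcal F_k}f_\nu=\inf_{K_k}W_\nu .$$
Since $f_{\nu_-}\le f\le f_{\nu_+}$, both bounds follow. The losses $f_{\nu_\pm}$ attain them. $\square$

In words: breaking the symmetry amounts to being allowed to buy blocks fractionally, and the price is what that permission is worth. The loss may couple the blocks in any way. The optimal model need not commute with the target.

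### 3.3 Simple cases

Let $M_\star=\sum_a\lambda_aP_a$ with $\lambda_a>0$, and list its eigenvalues with multiplicity as $\lambda_{(1)}\ge\dots\ge\lambda_{(d)}$. Set
$$S=\|M_\star\|^2,\qquad U_k=\sum_{i\le k}\lambda_{(i)}^2,\qquad I_k=\max_{J:\ \sum_{a\in J}d_a\le k}\ \sum_{a\in J}d_a\lambda_a^2 .$$
In this subsection $Y\mid X\sim N(\langle M_\star,X\rangle,\sigma^2)$, and $f$ is the excess log loss $\mathbb E\langle M-M_\star,X\rangle^2/(2\sigma^2)$. For $\kappa\ge1$ write
$$\phi(z)=\frac{\kappa z}{1+(\kappa-1)z},\qquad k_\kappa=d\,\phi(k/d)=\frac{\kappa kd}{d+(\kappa-1)k}.$$
Proofs are in Appendix A.

**Corollary 3.3 (Water-filling across blocks).** *Let $X$ be a centred Gaussian whose covariance is $\kappa$ times the identity on invariant directions and the identity on transverse ones. Then*
$$\delta_k=\frac{\kappa}{2\sigma^2}\Big(\max_{z\in K_k}\sum_ad_a\lambda_a^2\phi(z_a)-I_k\Big).$$
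*For $\kappa=1$ this is $(U_k-I_k)/(2\sigma^2)$. For $\kappa>1$ and $k<d$ the unique maximiser is*
$$z_a=\min\Big\{1,\ \frac{(\lambda_a/\tau-1)_+}{\kappa-1}\Big\},$$
*with $\tau$ chosen to fill the budget. In that case the price is zero exactly when $\lambda_{(k)}\ge\kappa\lambda_{(k+1)}$.*

Thus every block with $\tau<\lambda_a<\kappa\tau$ is partly used. A budget that completes a block no longer guarantees a symmetric optimum.

**Corollary 3.4 (Positive kurtosis breaks symmetry).** *Let $G$ be the group of coordinate sign flips, $M_\star=\lambda I$ and $X=xx^\top$. Suppose the $x_i$ are independent and symmetrically distributed, with $\mathbb Ex_i^2=1$ and $\mathbb Ex_i^4=3+\beta$ for some $\beta\ge0$. Then*
$$\delta_k=\frac{k\lambda^2(d+2+\beta)^2}{2\sigma^2}\left(\frac1{k+2+\beta k/d}-\frac1{k+2+\beta}\right).$$

Here all blocks have size one, so $U_k=I_k$. Yet the price is positive for every $k<d$ as soon as $\beta>0$.

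The two bounds of Theorem 3.1 cannot in general be replaced by an efficiently computable exact value, unless P = NP. This holds even when both bounds have closed forms.

**Proposition 3.5 (Two transverse curvatures make the price hard).** *Fix a rational $\kappa>1$. Let $k=3$, $\sigma=1$, $M_\star=I$, and let $G$ be the sign flips. Consider centred Gaussian designs with independent coordinates in the standard orthonormal basis of $\mathrm{Sym}(V)$, with variance $\kappa$ on the diagonal and variance $1$ or $\kappa$ off it. It is NP-hard to decide whether $\delta_k$ equals its upper bound $\kappa(k_\kappa-k)/2$.*

**Remark 3.6 (Untied weights).** For absolutely irreducible blocks, Theorem 3.1 also holds over all $d\times d$ matrices of rank at most $k$, with $c\in\mathbb R^n$. The proof of (2) is unchanged. For the construction, build $M$ from $|c|$ and multiply it by the block matrix of signs of $c$.

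## 4 Softmax heads have an exactly symmetric phase

**Heads and targets.** Let $G$ preserve a token distribution $\pi$. Assume that $L^2(\pi)$ splits into pairwise inequivalent, absolutely irreducible blocks of bounded functions. This covers the circle under $O(2)$, higher-dimensional spheres under rotations, and uniformly drawn symbols under relabelling.

Identify kernels with their integral operators. The target is $s_\star=\sum_{a=1}^n\lambda_aP_a$, a finite sum over nonconstant blocks with $\lambda_a>0$. Define $d=\sum_ad_a$, $S$, $U_k$ and $I_k$ as above.

Draw a query $x$ and $N\ge2$ keys $y_j$ independently from $\pi$. A head has logits $s(x,y)=\phi_Q(x)^\top\phi_K(y)$, with arbitrary $\phi_Q,\phi_K\in L^2(\pi;\mathbb R^k)$. Its loss at multiplier $m$ is
$$f(s)=\mathbb E\,\mathrm{KL}\big(\operatorname{softmax}_j\,ms_\star(x,y_j)\ \big\|\ \operatorname{softmax}_j\,s(x,y_j)\big).$$
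We centre all logits over keys, which leaves the loss unchanged and does not raise the rank. A head is symmetric if its centred logits are invariant.

**The difficulty.** The quadratic approximation in [1] does not locate the global optimum at any $m>0$. The loss grows only linearly in large logits, so (1) holds with no positive $\nu_-$ in general. A competing head may also be very large on rare tokens.

**Theorem 4.1 (Exact symmetric phase under softmax).** *Let $1\le k<d$. There are $m_0,C>0$, depending on $s_\star$ but not on $N$, such that for $0<m\le m_0$,*
$$\Big|\delta_k-\frac{N-1}{2N}\,m^2(U_k-I_k)\Big|\le Cm^3 ,$$
*and $\delta_k>0$ if $U_k>I_k$. If $\lambda_{(k)}>\lambda_{(k+1)}$, then $\delta_k=0$, and the optimal centred logits exist, are unique and are invariant.*

Appendix B gives the proof. It bounds the loss from below by duality with bounded test kernels, and then uses the rank constraint to control the remainder in $L^1$.

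In words: when the strengths $\lambda_a$ are distinct, flat attention obeys the block-completion criterion exactly. For the five nonconstant shells on $S^2$ used in [1], and $k<35$, the price vanishes precisely at $k=3,8,15,24$.

**What changes under peaked attention.** Some restriction on $m$ is necessary.

**Proposition 4.2 (Peaked attention breaks whole blocks).** *Let sign flips act on uniform tokens in $\{\pm1\}^d$, and let $s_\star=\sum_i\lambda_ix_iy_i$ with $\lambda_i>0$. Then $U_k=I_k$ for all $k$, but for $2\le k<d$,*
$$\liminf_{m\to\infty}\ \liminf_{N\to\infty}\ \delta_k\ge(d-k)\log2 .$$

## 5 Diagnosing and repairing a broken symmetry

We return to the setting of Section 3, with $f$ twice continuously differentiable. Proofs are in Appendix A.

**Diagnosis.** One gradient at the best symmetric model often decides whether breaking would help.

**Proposition 5.1 (Residual test).** *Let $C\in\mathcal F_k^G$. Suppose that $R=-\nabla f(C)=\sum_ar_aP_a$ vanishes on the blocks that $C$ uses, as it does at a best invariant model. Let $r=\max_ar_a$, and let $t$ be the $k$-th largest eigenvalue of $C$.*

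1. *If $\nabla^2f\succeq\mu I$ everywhere, with $\mu>0$, and $r\le\mu t$, then $C$ is optimal in $\mathcal F_k$.*
2. *If (1) holds and $C$ is optimal in $\mathcal F_k$, then $r\le\nu_+t$.*

The two conditions coincide when $\nu_+=\mu$. This lets us determine exactly when a zero price is robust.

**Theorem 5.2 (Sharp tolerance to anisotropy).** *Let $k<d$ and $0<\varepsilon<1$. Suppose that the $k$ strongest directions of $M_\star$ form whole blocks, indexed by $J$. The following are equivalent.*

1. *$\delta_k(f)=0$ for every invariant $f$ with minimiser $M_\star$ and $(1-\varepsilon)I\preceq\nabla^2f\preceq(1+\varepsilon)I$.*
2. *With the labels of Section 3.3, $\delta_k=0$ for every invariant centred Gaussian design whose covariance lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$.*
3. *For all $a\in J$ and $b\notin J$,*
$$(1-\varepsilon)\lambda_a-\lambda_b\ \ge\ \varepsilon\sqrt{(S-U_k)\Big(\frac1{d_b}+\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac1{d_a}\Big)} .\tag{3}$$

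For these designs, [1, Proposition A.4] yields only $\delta_k\le\varepsilon(S-U_k)/\sigma^2$. Inequality (3) also shows that large blocks protect a symmetric optimum, because an invariant perturbation of the gradient must spread over a whole block.

**Repair.** Averaging a broken model can raise its rank to $d$. Far less is needed if the average is followed by a gradient step on the block strengths and a truncation to whole blocks. In the next theorem the representation is arbitrary, so blocks may repeat, and $d_{\max}$ is its largest irreducible dimension.

**Theorem 5.3 (The price in capacity).** *Suppose the left inequality of (1) holds with $\nu_->0$. Suppose also that $\nabla f$ is $L$-Lipschitz on invariant matrices, where $L\ge\nu_-$, and put $\kappa=L/\nu_-$.*

1. *For every $M\in\mathcal F_k$ there is an invariant $\widehat M\succeq0$ with $f(\widehat M)\le f(M)$ and*
$$\operatorname{rank}\widehat M<k_\kappa+d_{\max}\le\kappa k+d_{\max}.$$
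2. *If all blocks have a common size dividing $k$, and $f$ is convex on invariant matrices, then*
$$\delta_k(f)\le(1-1/\kappa)\Big(f(0)-\inf_{\mathcal F_k}f\Big).$$

*For inequivalent blocks of a common size $\ell$, part 1 gives rank at most $\ell\lceil k_\kappa/\ell\rceil$. For every $d$, $k$ and $\kappa$, some Gaussian problem on these blocks requires exactly this rank. The constant in part 2 is approached as $d/k\to\infty$.*

## 6 Applicability, related work and limits

**Where it applies.** The bounds of Theorem 3.1 cover squared error under every invariant law with finite second moments, and every invariant convex loss with bounded Hessian. Its exact formula allows any behaviour of the loss on invariant models. Corollary 3.3 produces the spreading over several partly used blocks that [1] observed under peaked softmax, although we do not prove that the cause is the same.

**Related work.** *The price of symmetry.* The question, the model class and the isotropic formula are due to Chlon and Chlon [1]. They also treat repeated blocks and a one-block Bernoulli model, and they predicted the symmetric head dimensions established in Theorem 4.1.

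*Prescribed diagonals.* For blocks of size one, Lemma 3.2 is the known minimisation of frame potential with prescribed norms [3]. Its right side is the variational form of the squared $k$-support norm [4, 5]. Realising fractional occupancies by projections is also the idea behind Lieb's variational principle for Hartree–Fock theory [6].

*Relaxations.* $W_\nu$ is the perspective, or Boolean, relaxation used in sparse regression. Pilanci, Wainwright and El Ghaoui [7] characterise when it is exact in the convex case. Our contribution is to identify its value with that of the unrestricted rank problem, and its gap with the price of symmetry.

*Low-rank optimisation.* Wang [8] extends Eckart–Young reductions to isotropic divergences. Our losses have only the task's symmetry. Comparing the gradient with the $k$-th singular value, as in Proposition 5.1, is a standard device [9]. Trading a larger budget for conditioning is familiar from thresholding algorithms [10]. Theorems 5.2 and 5.3 give the exact constants when the constraint being compared is invariance.

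*Softmax.* The leading-order link between softmax regression and spectral truncation under weak dependence is developed in [11]. Theorem 4.1 adds exact global optimality of the symmetric head at nonzero $m$.

**Limitations.** The boxed formula needs constant transverse curvature and inequivalent blocks. With varying curvature we give bounds, which are tight given the stated information. We have not evaluated $m_0$, so Theorem 4.1 does not certify the particular multipliers tested in [1]. The price of peaked attention on the sphere remains open. All results concern population optima rather than training.

## Appendix A: Deferred proofs

### A.1 The simple cases

*Proof of Corollary 3.3.* Here $2\sigma^2f(M)=\kappa\|\Pi M-M_\star\|^2+\|M^\perp\|^2$, so Theorem 3.1 applies with $\nu=1/\sigma^2$. The blocks decouple, and
$$\min_{c\ge0}\big\{\kappa(c-\lambda)^2+c^2(1/z-1)\big\}=\kappa\lambda^2(1-\phi(z)).$$
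Since $\phi(0)=0$ and $\phi(1)=1$, this gives the formula. For $\kappa=1$ the objective is linear in $z$, and its fractional maximum is $U_k$.

For $\kappa>1$, $\phi$ is increasing and strictly concave, with $\phi'(z)=\kappa/(1+(\kappa-1)z)^2$. The stated $z$ satisfies the optimality conditions with multiplier $\kappa/\tau^2$, so it is the unique maximiser. The price vanishes exactly when $z$ is integral. This means that $k$ eigenvalues are at least $\kappa\tau$ and the others are at most $\tau$. Such a $\tau$ exists exactly when $\lambda_{(k)}\ge\kappa\lambda_{(k+1)}$. $\square$

*Proof of Corollary 3.4.* Expanding fourth moments gives
$$\mathbb E(x^\top Dx)^2=2\|D\|^2+(\operatorname{tr}D)^2+\beta\sum_iD_{ii}^2 .$$
The transverse matrices are those with zero diagonal, so $\nu=2/\sigma^2$. With $h=\lambda(d+2+\beta)$,
$$2\sigma^2\big(f(0)-W_\nu(z)\big)=\max_{c\ge0}\Big\{2h\sum_ic_i-\Big(\sum_ic_i\Big)^2-\sum_ic_i^2\Big(\beta+\frac2{z_i}\Big)\Big\}.$$
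Fix $u=\sum_ic_i$. By Cauchy–Schwarz the last sum is at least $u^2(\beta/d+2/k)$, with equality for constant $c$ and $z_i=k/d$. For integral $z$ it is at least $u^2(\beta+2)/k$, with equality for $c$ constant on $k$ coordinates. Maximise over $u$ in each case and subtract. $\square$

*Proof of Proposition 3.5.* Peeters [12] proved that it is NP-hard to decide whether the vertices of a graph can be assigned unit vectors in $\mathbb R^3$ with adjacent vertices orthogonal. Given a graph, take 48 disjoint copies, with $d$ vertices in total. Give an off-diagonal coordinate variance $\kappa$ if it is an edge, and variance 1 otherwise. With $c_i=M_{ii}$,
$$2f(M)=\kappa\sum_i(c_i-1)^2-\sum_ic_i^2+\|M\|^2+2(\kappa-1)\sum_{\{i,j\}\text{ an edge}}M_{ij}^2 .$$
On $\mathcal F_3$ we have $\|M\|^2\ge(\sum_ic_i)^2/3$, with equality exactly for multiples of rank-three projections. Substitute this bound and drop the edge terms. The result is strictly convex and permutation-symmetric in $c$. Its minimum is $\kappa(d-k_\kappa)$, attained only when every $c_i=\phi(3/d)$.

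The invariant minimum of $2f$ is $\kappa(d-3)$, and the minimum over $\mathcal F_3$ is attained. So the price equals its upper bound exactly when some multiple of a rank-three projection has constant positive diagonal and vanishes on the edges.

Such a matrix is, up to scale, the Gram matrix of an assignment of the required kind. Conversely, given an assignment, apply the 48 signed permutations of $\mathbb R^3$, one to each copy. The resulting vectors satisfy $\sum_iv_iv_i^\top=(d/3)I$, so their Gram matrix qualifies. $\square$

### A.2 The residual test and the threshold

We use the positive semidefinite form of the Eckart–Young theorem: a nearest point of $\mathcal F_k$ to an element of $\mathrm{Sym}(V)$ is obtained by keeping the positive parts of its $k$ largest eigenvalues.

*Proof of Proposition 5.1.* If $r\le\mu t$, then $C$ is a nearest point of $\mathcal F_k$ to $C+R/\mu$. Expanding the squares gives
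$$-\langle R,M-C\rangle+\frac\mu2\|M-C\|^2\ge0\qquad\text{for all }M\in\mathcal F_k.\tag{4}$$
By strong convexity, $f(M)-f(C)$ is at least the left side. This proves part 1.

For part 2 we may assume $r>0$. Choose a unit vector $v$ in a block with $r_a=r$; this block is unused. If $t=0$, then $C+\eta vv^\top$ is feasible and has lower loss for small $\eta>0$, a contradiction. So $t>0$. Take a unit vector $u$ in a block on which $C$ equals $t$, and put
$$M_\eta=C-tuu^\top+t(u+\eta v)(u+\eta v)^\top\in\mathcal F_k .$$
Then $\Pi M_\eta=C+t\eta^2\Pi(vv^\top)$ and $\|M_\eta^\perp\|^2=2t^2\eta^2+o(\eta^2)$. By (1),
$$f(M_\eta)-f(C)\le t\eta^2(\nu_+t-r)+o(\eta^2).$$
Optimality forces $r\le\nu_+t$. $\square$

*Proof of Theorem 5.2.* Put $\mu=1-\varepsilon$ and $T=S-U_k$, and normalise $\sigma=1$. Statement 2 is a special case of statement 1.

*Step 1: (3) implies statement 1.* Let $C=C(c)$ minimise $f$ on the linear span of $\{P_a:a\in J\}$. Write $E=M_\star-C=\sum_ae_aP_a$ and $R=-\nabla f(C)=\sum_ar_aP_a$. Then $r_a=0$ on $J$, and $e_b=\lambda_b$ off $J$. Integrating the Hessian from $C$ to $M_\star$ gives $\|R-E\|\le\varepsilon\|E\|$, which is the same as
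$$(1-\varepsilon^2)\sum_{a\in J}d_ae_a^2+\sum_{b\notin J}d_b(r_b-\lambda_b)^2\le\varepsilon^2T.\tag{5}$$
By Cauchy–Schwarz, for $a\in J$ and $b\notin J$,
$$\mu|e_a|+|r_b-\lambda_b|\le\varepsilon\sqrt{T\Big(\frac1{d_b}+\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac1{d_a}\Big)} .\tag{6}$$
Combining this with (3) gives $\mu c_a\ge\lambda_b+|r_b-\lambda_b|$. Hence $c_a>0$ and $r_b\le\mu c_a$. Proposition 5.1(1) shows that $C$ is optimal.

*Step 2: under statement 2, the selected blocks never change.* Let $\mathcal A$ be the convex set of self-adjoint operators $A$ on the invariant matrices with $\mu I\prec A\preceq(1+\varepsilon)I$. Consider the design with covariance $A$ on invariant directions and $\mu I$ on transverse ones. It is invariant, and its loss has $\nu_+=\mu$.

For a set $J'$ of blocks of total dimension $k$, let $C_{J'}(A)$ minimise the loss on the span of their projections. It depends continuously on $A$. Let $\mathcal A_{J'}$ be the set of $A\in\mathcal A$ for which this minimiser satisfies
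$$c_a\ge0\quad\text{and}\quad r_b\le\mu c_a\qquad(a\in J',\ b\notin J').\tag{7}$$
Each $\mathcal A_{J'}$ is closed in $\mathcal A$.

Any $C$ as in Proposition 5.1 has $r>0$. Otherwise $\langle R,M_\star-C\rangle=\langle R,M_\star\rangle\le0$, which contradicts $R=A(M_\star-C)$ and $C\ne M_\star$.

Assume statement 2. The best invariant model is then optimal, so Proposition 5.1(2) gives $0<r\le\mu t$. That model therefore has rank exactly $k$ and satisfies (7). So the sets $\mathcal A_{J'}$ cover $\mathcal A$.

They are also disjoint. If $A\in\mathcal A_{J'}$, then (4) and $A\succ\mu I$ make $C_{J'}(A)$ the unique invariant optimum. Its support is all of $J'$, because $t>0$.

Since $\mathcal A$ is connected, one of these finitely many sets equals $\mathcal A$. At $A=I$, condition (7) says that every strength in $J'$ strictly exceeds every strength outside it, so $J'=J$. By continuity, (7) holds for $J$ whenever $\mu I\preceq A\preceq(1+\varepsilon)I$.

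*Step 3: the worst design.* Fix $a\in J$ and $b\notin J$. Choose $e_a>0$ and $r_b>\lambda_b$ so that (5) and (6) are equalities, with all other terms on the left of (5) zero. Complete $E$ and $R$ by setting $E=M_\star$ off $J$ and $R=0$ on $J$. Then $\|R-E\|=\varepsilon\|E\|$, so some self-adjoint orthogonal operator $O$ on the invariant matrices sends $\varepsilon E$ to $R-E$.

Take $A=I+\varepsilon O$. Then $AE=R$, and hence $C_J(A)=M_\star-E$. The inequality $r_b\le\mu c_a$ from Step 2 is now exactly (3). $\square$

### A.3 The repair

*Proof of Theorem 5.3.* Let $C=\Pi M$. Split each eigenspace of $C$ into orthogonal irreducible blocks, so that $C=\sum_ac_aP_a$ and $\operatorname{tr}(P_aM)=d_ac_a$. The proof of (2) did not use inequivalence. Writing $H(c,z)=\sum_ad_ac_a^2(1/z_a-1)$, we obtain $z\in K_k$ with
$$f(M)\ge f(C(c))+\frac{\nu_-}2H(c,z).\tag{8}$$

*Step 1: rounding.* Let $c\ge0$ be arbitrary. Let $\zeta\in[0,1]^n$ be positive wherever $c$ is, with $\sum_ad_a\zeta_a\le B\le d$. We claim that some invariant $\widehat M\succeq0$ of rank less than $B+d_{\max}$ satisfies
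$$f(\widehat M)\le f(C(c))+\frac L2H(c,\zeta).\tag{9}$$
Put $y_a=c_a-\langle\nabla f(C(c)),P_a\rangle/(Ld_a)$, and order the blocks by decreasing $y_a$. Let $J$ be the shortest initial segment of total dimension at least $B$, and set $\widehat M=\sum_{a\in J}(y_a)_+P_a$. The Lipschitz bound on the gradient gives
$$f(\widehat M)-f(C(c))\le\frac L2\Big[\sum_ad_a(2c_ay_a-c_a^2)-\sum_{a\in J}d_a(y_a)_+^2\Big].$$
By the choice of $J$,
$$\sum_{a\in J}d_a(y_a)_+^2\ge\sum_ad_a\zeta_a(y_a)_+^2\ge\sum_ad_a\Big(2c_ay_a-\frac{c_a^2}{\zeta_a}\Big).$$
These two displays prove (9).

*Step 2: part 1.* Take $\zeta_a=\phi(z_a)$. Then $1/\zeta_a-1=(1/z_a-1)/\kappa$, so the right sides of (8) and (9) agree. Concavity and monotonicity of $\phi$ give $\sum_ad_a\zeta_a\le d\,\phi(k/d)=k_\kappa$. Apply (9) with $B=k_\kappa$.

*Step 3: part 2.* Apply (9) to $c/\kappa$, with $\zeta=z$ and $B=k$. The rank of $\widehat M$ is a multiple of the common block size, so it is at most $k$. By convexity and (8),
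$$f(\widehat M)\le f(C/\kappa)+\frac{\nu_-}{2\kappa}H(c,z)\le\Big(1-\frac1\kappa\Big)f(0)+\frac1\kappa f(M).$$
Take the infimum over $M\in\mathcal F_k$.

*Step 4: sharpness.* Use Corollary 3.3 with $M_\star=I$. The best rank-$k$ model lowers the loss from $f(0)$ by $\kappa k_\kappa/(2\sigma^2)$. An invariant model of rank $K$ lowers it by at most $\kappa K/(2\sigma^2)$. To match, it needs $K\ge k_\kappa$, and $K$ is a multiple of $\ell$. When $\ell$ divides $k$, the ratio $\delta_k/(f(0)-\inf_{\mathcal F_k}f)$ equals $1-k/k_\kappa$, which tends to $1-1/\kappa$ as $d/k\to\infty$. $\square$

## Appendix B: Proofs for attention heads

Kernel norms and inner products are taken under $\pi\otimes\pi$, and "centred" means centred over keys. No implied constant depends on $N$. Put $\theta=1-1/N$, $s_j=s(x,y_j)$, $\bar s=\frac1N\sum_js_j$ and $q(s)=\operatorname{softmax}(s_1,\dots,s_N)$.

For bounded centred $s$ and integrable centred $u$, define
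$$g_s(x,y)=N\,\mathbb E[q_1(s)\mid x,\,y_1=y]-1,\qquad D_s(u)=\mathbb E\Big[\log\sum_jq_j(s)e^{u_j}-\sum_jq_j(s)u_j\Big].$$
Then $\mathbb E\sum_jq_j(s)u_j=\langle g_s,u\rangle$. Direct substitution shows that every head $s'$ has loss $f(s')=D_{ms_\star}(s'-ms_\star)$, and that
$$f(s+u)-f(s)=D_s(u)-\langle g_{ms_\star}-g_s,u\rangle.\tag{10}$$
For $\|s\|_\infty\le1$ we have $Nq_j(s)=1+s_j-\bar s+O(\|s\|_\infty^2)$. Hence
$$\|g_s-\theta s\|_\infty=O(\|s\|_\infty^2).\tag{11}$$

**Lemma B.1 (Bounded test kernels).** *There are absolute constants $\eta_0,C_0>0$, with $C_0\eta_0\le1$, for which the following holds. If $s,h$ are centred and bounded by $\eta\le\eta_0$, then for every integrable centred $u$,*
$$D_s(u)\ge\theta\langle h,u\rangle-\frac\theta2(1+C_0\eta)\|h\|_2^2,\qquad D_s(h)\le\frac\theta2(1+C_0\eta)\|h\|_2^2 .$$

*Proof.* Independence of the keys gives $\mathbb E\frac1N\sum_j(h_j-\bar h)u_j=\theta\langle h,u\rangle$. Put $q=q(s)$ and $p_j=q_j+(h_j-\bar h)/N$. Every entry along the segment from $q$ to $p$ is $(1+O(\eta))/N$. So $p$ is a probability vector, and Taylor's formula gives
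$$\mathrm{KL}(p\|q)\le\frac{1+C_0\eta}{2N}\sum_j(h_j-\bar h)^2 .$$
Taking expectations in Gibbs' inequality $\log\sum_jq_je^{u_j}\ge\sum_jp_ju_j-\mathrm{KL}(p\|q)$ proves the first bound.

For the second, $D_s(h)=\int_0^1(1-t)\,\mathbb E\operatorname{Var}_{q(s+th)}(h)\,dt$, and each variance is at most $\frac{1+C_0\eta}{N}\sum_j(h_j-\bar h)^2$. $\square$

We use two choices of $h$. First, let $h$ be $t$ times the centred version of $\operatorname{sign}u$, with $t=\frac12\min(\|u\|_1,\eta_0)$. Then $\|h\|_\infty\le2t$, $\|h\|_2\le t$ and $\langle h,u\rangle=t\|u\|_1$. So for $\|s\|_\infty\le\eta_0$,
$$D_s(u)\ge\tfrac18\|u\|_1\min(\|u\|_1,\eta_0).\tag{12}$$

Second, let $Q=\sum_{a\le n}P_a$. Its kernel is bounded, so $\|QuQ\|_\infty=O(\|u\|_1)$. If $\|s\|_\infty$ and $\|u\|_1$ are $O(m)$, the choice $h=QuQ$ gives
$$D_s(u)\ge\tfrac\theta2\,(1-O(m))\,\|QuQ\|_2^2 .\tag{13}$$

*Proof of Theorem 4.1.*

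*Step 1: the size of the price.* By Lemma B.1, $f(0)=O(m^2)$. By (12), any head with $f(s)\le f(0)$ has $\|s-ms_\star\|_1=O(m)$. Then (13) gives
$$f(s)\ge\tfrac\theta2(1-O(m))\|QsQ-ms_\star\|_2^2 .$$
The operator $QsQ$ has rank at most $k$, so the squared norm is at least $m^2(S-U_k)$ by Eckart–Young. If $s$ is invariant, $QsQ$ is scalar on each block, and the squared norm is at least $m^2(S-I_k)$.

By the second bound of Lemma B.1, the corresponding truncations of $ms_\star$ attain these two lower bounds on the loss up to $O(m^3)$. Subtracting proves the expansion. Since $\theta\ge\frac12$, the price is positive for small $m$ when $U_k>I_k$.

*Step 2: the candidate.* Now assume $\lambda_{(k)}>\lambda_{(k+1)}$. Let $J$ index the blocks carrying the $k$ strongest directions. Put $P=\sum_{a\in J}P_a$ and $w=\sum_{b\notin J}\lambda_bP_b$.

Let $s_0=\sum_{a\in J}c_aP_a$ minimise $f$ on the span of these projections. By (12) it exists, and $\|s_0\|_\infty=O(m)$ because the span is finite-dimensional. Put $R=g_{ms_\star}-g_{s_0}$. Stationarity says that $\langle R,P_a\rangle=0$ for $a\in J$, so (11) gives $c_a=m\lambda_a+O(m^2)$.

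The kernel $R$ is invariant, so it acts on each block as a scalar. Hence $PR=RP=0$, and (11) gives
$$R=\theta mw+R',\qquad\|R'\|_\infty=O(m^2),\qquad PR'=R'P=0 .$$

Let $s=s_0+u$ be any head with $f(s)\le f(s_0)$, and write $D=D_{s_0}(u)$. By (10),
$$D\le\langle R,u\rangle\le O(m)\|u\|_1.\tag{14}$$
With (12), this yields $\|u\|_1=O(m)$ and $\|u\|_1^2\le8D$. We bound the two parts of $\langle R,u\rangle$ separately.

*Step 3: the main part.* Let $t=\min_{a\in J}c_a$. By Eckart–Young, $s_0$ is a best rank-$k$ approximation of $s_0+tw/\lambda_{(k+1)}$. Comparing it with $QsQ=s_0+QuQ$ gives
$$\langle w,u\rangle\le\frac{\lambda_{(k+1)}}{2t}\|QuQ\|_2^2 .$$
By (13), therefore,
$$\theta m\langle w,u\rangle\le\Big(\frac{\lambda_{(k+1)}}{\lambda_{(k)}}+O(m)\Big)D .$$

*Step 4: the remainder.* We claim that $|\langle R',u\rangle|\le O(m)\|u\|_1^2$. Fix $\gamma>0$, independent of $m$, so small that $\|u\|_1<\gamma m$ implies $\|PuP\|_{\mathrm{op}}\le t/2$. If $\|u\|_1\ge\gamma m$, the claim follows from $\|R'\|_\infty=O(m^2)$.

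Otherwise $PsP=s_0+PuP$ is invertible on the $k$-dimensional range of $P$. Let $B$ be its inverse there, extended by zero. Since that range consists of bounded functions, the kernel of $B$ is bounded by $O(1/m)$. Because $\operatorname{rank}s\le k$, the Schur complement of $PsP$ vanishes:
$$(I-P)\,u\,(I-P)=(I-P)\,uBu\,(I-P).$$
As $R'=(I-P)R'(I-P)$, we obtain
$$|\langle R',u\rangle|=|\langle R',uBu\rangle|\le\|R'\|_\infty\|B\|_\infty\|u\|_1^2=O(m)\|u\|_1^2 .$$

*Step 5: conclusion.* Inserting Steps 3 and 4 in (14) gives
$$D\le\Big(\frac{\lambda_{(k+1)}}{\lambda_{(k)}}+O(m)\Big)D .$$
For small $m$ the factor is less than one. So $D=0$, and $u=0$ by (12). Thus the invariant head $s_0$ is the unique optimum. $\square$

*Proof of Proposition 4.2.* The blocks are the characters of the cube. They all have size one, so $U_k=I_k$.

A symmetric head uses at most $k$ characters. As functions of the key, its logits are therefore constant on the cosets of a subgroup $H$ with $|H|\ge2^{d-k}$. So its loss is at least the expected KL divergence from the target weights to their average over sampled keys in the same coset. This lower bound depends only on $H$. As $N\to\infty$ the empirical key frequencies become uniform, and as $m\to\infty$ the target concentrates on $y=x$. The bound thus tends to $\log|H|\ge(d-k)\log2$, and there are only finitely many subgroups.

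For an unrestricted head, send the tokens to distinct unit vectors $v(x)\in\mathbb R^2$ and use the logits $\Lambda\,v(x)^\top v(y)$. In the same limits its loss tends to
$$\mathbb E_x\log\sum_y\exp\big(\Lambda(v(x)^\top v(y)-1)\big),$$
which tends to zero as $\Lambda\to\infty$. $\square$
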